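\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\Var}{\mathbf{Var}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\I}{Im}
\DeclareMathOperator{\diag}{diag}

\title{A SHORT PROOF OF THE RESOLVENT COVARIANCE FORMULA FOR DILUTE WIGNER RANDOM MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider real symmetric $n\times n$ Wigner matrices whose entries are retained with probability $p/n$. Ayadi and Khorunzhiy computed the covariance of the normalized traces of two resolvents up to $o(n^{-2})$, for $p$ of order $n^\alpha$ with $3/5<\alpha\le1$. We give a short proof of their formula by resampling the entries. We keep their conditions on the first five moments: the odd ones vanish, and the second and fourth are prescribed. We need six bounded moments in place of fourteen. At any fixed distance from the real axis the remainder is $O(n^{-1}p^{-2})$ for all $1\le p\le n$, so it is $o(n^{-2})$ whenever $p/\sqrt n\to\infty$. The same tools give the semicircle law as $n,p\to\infty$ when a moment of order greater than two is bounded.
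\end{abstract}

\section{Introduction}

The spectral theory of large random matrices goes back to Wigner's statistical model of nuclear energy levels \cite{W}. A Wigner matrix is a real symmetric matrix $A_n(i,j)=n^{-1/2}a(i,j)$, where the $a(i,j)$, $i\le j$, are independent and centered, with variance $v^2$ off the diagonal. Under mild conditions its normalized eigenvalue counting function tends to the semicircle distribution $\sigma_{sc}$, which has density $(2\pi v^2)^{-1}\sqrt{4v^2-\lambda^2}$ on $[-2v,2v]$.

In the resolvent approach of Marchenko and Pastur \cite{MP}, one shows that $g_n(z)=n^{-1}\Tr(A_n-z)^{-1}$ tends to the Stieltjes transform $w(z)$ of $\sigma_{sc}$. This function is determined by
\begin{equation}\label{w}
1+zw+v^2w^2=0,\qquad \I w\cdot\I z>0 .
\end{equation}
The covariance of $g_n(z_1)$ and $g_n(z_2)$, also called the correlation function of the resolvent, has order $n^{-2}$. Khorunzhy, Khoruzhenko and Pastur \cite{KKP} found its leading term by cumulant expansions.

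In a dilute Wigner matrix only about $p$ entries of each row are retained. Ayadi and Khorunzhiy \cite{AK} showed that the covariance is then the sum of two explicit terms, of orders $(np)^{-1}$ and $n^{-2}$, and a remainder $o(n^{-2})$. They take $p$ of order $n^\alpha$, $3/5<\alpha\le1$, and entries with fourteen bounded moments that satisfy (\ref{mom2}) and (\ref{mom5}) below. Their proof derives an equation for the covariance with ten remainder terms. These are estimated in nine lemmas by further cumulant expansions.

Later work on sparse matrices includes the central limit theorems of Shcherbina and Tirozzi \cite{ST} and of Zhu and Zhu \cite{ZZ} for random graphs, which identify the leading order of the variance. He \cite{He} reached mesoscopic scales and obtained limit theorems in the two regimes where one of the two terms dominates. For fixed $z_1,z_2$ and $p=o(n)$, we know of no proof of the expansion to precision $o(n^{-2})$ other than that of \cite{AK}.

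Our purpose is to give a short proof of this expansion. We do not derive an equation for the covariance. We write it exactly as an average of sums of covariances in \emph{one} matrix entry, and we evaluate those by Taylor's formula. Only derivatives of the two spectral statistics occur, so the Taylor remainders are controlled by the deterministic bound on the norm of the resolvent. It remains to find the means of three bounded normalized traces, and one integration by parts gives all three. The only fluctuation estimate needed is the elementary variance bound $O(1/n)$. The argument also extends the formula to $p/\sqrt n\to\infty$, to six bounded moments, and to all fixed non-real $z_1,z_2$.

The tools are known. The resampling identity is an integral form of a covariance formula of Chatterjee \cite{C}; see \cite{BGH} for Gaussian and Bernoulli versions. Bordenave, Lugosi and Zhivotovskiy \cite{BLZ} applied such a formula to Wigner matrices to study the noise sensitivity of the top eigenvector. Approximate integration by parts is the lowest order of the method of \cite{KKP}. The representation of the covariance as a mixed derivative in $z_1,z_2$, and an integral over $t$ like the one in (\ref{covL}), occur in the martingale proof of Bai and Yao \cite{BY} for undiluted matrices. There $t$ is the proportion of exposed rows. Our contribution is to combine these tools through the one-entry expansion of Lemma \ref{one}.

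Section 2 contains the statements and the tools. The semicircle law is proved in Section 3 and the covariance formula in Section 4. Two lemmas used there are proved in Section 5. Section 6 comments on the scope of the result.

\section{Main results and the tools of the proofs}

\subsection{The dilute Wigner ensemble}

Let $v>0$ and $1\le p\le n$. Let $a(i,j)$ and $d(i,j)$, $1\le i\le j\le n$, be jointly independent real random variables. The variable $d(i,j)$ equals $1$ with probability $p/n$ and $0$ otherwise, and
\begin{equation}\label{mom2}
\E\,a(i,j)=0,\qquad \E\,a(i,j)^2=(1+\delta_{ij})v^2 .
\end{equation}
The $a(i,j)$ need not be identically distributed. Put $\mu_r=\sup_{n,i,j}\E|a(i,j)|^r$. Define the real symmetric matrix $H=H_{n,p}$, its resolvent and the normalized trace by
$$
H(i,j)=\frac{a(i,j)d(i,j)}{\sqrt p}\quad(i\le j),\qquad G(z)=(H-z)^{-1},\qquad g_{n,p}(z)=\frac1n\Tr G(z).
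$$
For complex random variables we write $\Cov\{X,Y\}=\E XY-\E X\,\E Y$ and $\Var X=\E|X-\E X|^2$.

\begin{theo}\label{sc}
Assume (\ref{mom2}) and $\mu_{2+\rho}<\infty$ for some $\rho\in(0,1]$. Then
$$
\E|g_{n,p}(z)-w(z)|^2\le Cp^{-\rho}\qquad\text{for }|\I z|\ge\eta>0,
$$
where $C$ depends only on $v,\rho,\mu_{2+\rho},\eta$. In particular, as $n,p\to\infty$, $g_{n,p}(z)\to w(z)$ in probability for each non-real $z$, and the normalized eigenvalue counting function of $H_{n,p}$ converges weakly in probability to $\sigma_{sc}$.
\end{theo}

The main result concerns $C_{n,p}(z_1,z_2)=\Cov\{g_{n,p}(z_1),g_{n,p}(z_2)\}$.

\begin{theo}\label{main}
Assume (\ref{mom2}), $\mu_6<\infty$ and
\begin{equation}\label{mom5}
\E\,a(i,j)^3=\E\,a(i,j)^5=0,\qquad \E\,a(i,j)^4=(1+\delta_{ij})^2V_4 .
\end{equation}
Then for all $1\le p\le n$ and $|\I z_1|,|\I z_2|\ge\eta>0$,
\begin{equation}\label{result}
C_{n,p}(z_1,z_2)=\frac{2v^2}{n^2}S(z_1,z_2)+\Big(\frac{2V_4}{np}-\frac{6v^4}{n^2}\Big)T(z_1,z_2)+O\Big(\frac1{np^2}\Big),
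\end{equation}
where, with $w_l=w(z_l)$,
$$
S=\frac1{(1-v^2w_1^2)(1-v^2w_2^2)}\Big(\frac{w_1-w_2}{z_1-z_2}\Big)^2,\qquad
T=\frac{w_1^3w_2^3}{(1-v^2w_1^2)(1-v^2w_2^2)} .
$$
For $z_1=z_2$ the difference quotient means $w'(z_1)$. The implied constant depends only on $v,\mu_6,\eta$. In particular, the remainder is $o(n^{-2})$ if $p/\sqrt n\to\infty$.
\end{theo}

These statements contain Theorems 2.1 and 2.2 of \cite{AK}, where $\eta=2v+1$. The condition on $p$ is written there as $p=O(n^\alpha)$, $3/5<\alpha\le1$. We read it as saying that $p$ has order $n^\alpha$, since Section 4.2 of \cite{AK} uses it as the lower bound $p/n^{3/5}\to\infty$.

From now on, implied constants depend only on the parameters listed in the theorem being proved.

\subsection{Resampling and resolvent identities}

\subsubsection{The resampling formula}

For $e=(i,j)$ with $i\le j$, put $c_e=(1+\delta_{ij})^{-1/2}$ and $x_e=c_eH(i,j)$. The variables $x_e$ are independent and centered, and
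\begin{equation}\label{x2}
\E x_e^2=s:=\frac{v^2}n,\qquad \E|x_e|^r\le\frac{\mu_r}{np^{r/2-1}} .
\end{equation}
Under the conditions of Theorem \ref{main} we also have
\begin{equation}\label{x4}
\E x_e^3=\E x_e^5=0,\qquad \E x_e^4=m:=\frac{V_4}{np},\qquad s^2\le m,\qquad sm\le\E x_e^6\le\frac{\mu_6}{np^2},
\end{equation}
where the bounds on $s^2$ and $sm$ follow from H\"older's inequality.

Fix $t\in[0,1]$. Independently for each $e$, let $y_e$ equal $x_e$ with probability $t$, and let it be an independent copy of $x_e$ otherwise. The pairs $(x_e,y_e)$ are independent, and $y=(y_e)$ has the same law as $x=(x_e)$. We write $\E_t$ when we wish to show the dependence on $t$. All estimates below are uniform in $t$.

\begin{lem}\label{resample}
Let $F,\tilde F$ be complex Lipschitz functions on $\mathbb R^{n(n+1)/2}$. Let $f_e(u)$ be $F(x)$ with $x_e$ replaced by $u$, and let $\tilde f_e(u)$ be $\tilde F(y)$ with $y_e$ replaced by $u$. Then
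$$
\Cov\{F(x),\tilde F(x)\}=\int_0^1\sum_e\E_t\,\Cov_e\{f_e(x_e),\tilde f_e(x_e)\}\,dt ,
$$
where $\Cov_e$ is the covariance in $x_e$, all the other pairs being fixed.
\end{lem}

\begin{proof}
The pair $(x_e,y_e)$ has law $t\nu_e^1+(1-t)\nu_e^0$, where $\nu_e^1$ is the law of $(x_e,x_e)$ and $\nu_e^0$ is that of two independent copies. Hence $\Phi(t)=\E_tF(x)\tilde F(y)$ is a polynomial in $t$, and the left-hand side is $\Phi(1)-\Phi(0)$. By the product rule, $\Phi'(t)$ is the sum over $e$ of the integrals in which the law of the $e$-th pair is replaced by $\nu_e^1-\nu_e^0$. Integrating $f_e(x_e)\tilde f_e(y_e)$ against this difference gives the covariance $\Cov_e$ in the statement.
\end{proof}

We also use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}. If $X$ is a square integrable function of independent random vectors $\xi_e$, and $X_e$ is any square integrable function of the vectors other than $\xi_e$, then $\Var X\le\sum_e\E|X-X_e|^2$. Take $\xi_e=(x_e,y_e)$, and let $X_e$ be the value of $X$ at $\xi_e=0$. Since $\sum_e\E|\xi_e|^2=O(n)$, we obtain
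\begin{equation}\label{ES}
\Var X=O(1/n)\quad\text{if all first partial derivatives of $X(x,y)$ are uniformly $O(1/n)$.}
\end{equation}

\subsubsection{Resolvent identities}

Let $J_{ij}$ be the matrix with entries $J_{ij}(k,l)=\delta_{ik}\delta_{jl}+\delta_{jk}\delta_{il}$. Let $D_{ij}$ be the derivative with respect to $H$ in the direction $J_{ij}$. Then $\partial/\partial x_e=c_eD_{ij}$, both on and off the diagonal. We have $D_{ij}G=-GJ_{ij}G$, that is,
\begin{equation}\label{DG}
D_{ij}G(k,l)=-G(k,i)G(j,l)-G(k,j)G(i,l).
\end{equation}
Let $|\I z|\ge\eta$. The matrix $G$ is symmetric and $\|G\|\le\eta^{-1}$. Therefore $\|D_{ij}^rG\|=O(1)$ for each fixed $r$, uniformly in $H$. For any $n\times n$ matrices $P,Q$,
\begin{equation}\label{HS}
|\Tr J_{ij}P|\le2\|P\|,\qquad \sum_{i,j}|P(i,j)Q(i,j)|\le n\|P\|\,\|Q\| ,
\end{equation}
the second bound being the Cauchy--Schwarz inequality in each row.

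We need two consequences of (\ref{w}). First, $1+z\zeta+v^2\zeta^2=(\zeta-w)(z+v^2\zeta+v^2w)$. Looking at the imaginary part of the last factor, we get
\begin{equation}\label{stab}
|\zeta-w|\le\eta^{-1}|1+z\zeta+v^2\zeta^2|\qquad\text{if }\I\zeta\cdot\I z\ge0 .
\end{equation}
This applies to $\zeta=\E g_{n,p}(z)$. Second, the imaginary part of $-1/w=z+v^2w$ gives $|w|^{-2}=v^2+\I z/\I w\ge v^2+\eta^2$, because $|w|\le\eta^{-1}$. Thus
\begin{equation}\label{small}
v^2|w_1w_2|\le\frac{v^2}{v^2+\eta^2}<1 .
\end{equation}

\section{Proof of Theorem \ref{sc}}

Write $g=g_{n,p}(z)$. Regard $G(j,i)$ as a function $\phi$ of the variable $x_e$ that corresponds to $H(i,j)$, the others being fixed. Both $\phi'$ and $\phi''$ are bounded, so $\phi'(u)=\phi'(0)+O(|u|^\rho)$ on the whole line. Also $s\,\E|x_e|^\rho\le\E|x_e|^{2+\rho}$. Hence the averages over $x_e$ of $x_e\phi(x_e)$ and of $s\phi'(x_e)$ both equal $s\phi'(0)+O(\E|x_e|^{2+\rho})$. By (\ref{x2}),
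$$
\E\,H(i,j)G(j,i)=s\,\E\,D_{ij}G(j,i)+O(n^{-1}p^{-\rho/2}).
$$
Sum over $i,j$ and divide by $n$. Using $HG=I+zG$, (\ref{DG}) and (\ref{HS}), we find
$$
1+z\,\E g+v^2\,\E g^2=O(p^{-\rho/2}).
$$
Since $D_{ij}g=-n^{-1}\Tr J_{ij}G^2=O(1/n)$, (\ref{ES}) gives $\Var\,g=O(1/n)$. We may therefore replace $\E g^2$ by $(\E g)^2$, and (\ref{stab}) gives $\E g=w+O(p^{-\rho/2})$. Together with the variance bound, this proves the estimate of the theorem.

Finally, random probability measures converge weakly in probability to a given probability measure if their Stieltjes transforms converge in probability to its transform at every non-real point \cite[Theorem 2.4.4]{AGZ}. \qed

\section{Correlation function of the resolvent}

In this section and the next, the conditions of Theorem \ref{main} are in force. Let $\tilde H$ be the matrix built from $y$ in the way $H$ is built from $x$. Put
$$
G=(H-z_1)^{-1},\qquad \tilde G=(\tilde H-z_2)^{-1},
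$$
$$
g=\frac1n\Tr G,\qquad \tilde g=\frac1n\Tr\tilde G,\qquad B=\frac1n\sum_iG(i,i)\tilde G(i,i),\qquad M=\frac1n\Tr G\tilde G .
$$

\subsection{Two auxiliary statements}

The first lemma evaluates a covariance in one entry.

\begin{lem}\label{one}
Let $f,\tilde f$ be smooth non-random complex functions on $\mathbb R$ whose derivatives of orders $1,\dots,5$ are uniformly $O(1)$. Put $\langle k,l\rangle=\E_t\,f^{(k)}(x_e)\tilde f^{(l)}(y_e)$. Then for every $t\in[0,1]$,
\begin{align*}
\Cov\{f(x_e),\tilde f(x_e)\}={}&s\langle1,1\rangle+\Big(\frac{m-s^2}4-ts^2\Big)\langle2,2\rangle\\
&+\frac{m-3s^2}6\big(\langle1,3\rangle+\langle3,1\rangle\big)+O\Big(\frac1{np^2}\Big).
\end{align*}
\end{lem}

The second gives the averages that appear after summation over the entries.

\begin{lem}\label{means}
Uniformly in $t\in[0,1]$,
$$
\E_tB^2=w_1^2w_2^2+O(1/p),\qquad \E_tM=\frac{w_1w_2}{1-tv^2w_1w_2}+O(1/p).
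$$
\end{lem}

Both lemmas are proved in Section 5.

\subsection{Proof of Theorem \ref{main}}

Let $L(z)=\sum_k\log(\lambda_k-z)$, where $\lambda_k$ are the eigenvalues of $H$ and the logarithm is the principal one. Then $L'(z)=-ng_{n,p}(z)$. Write $L=L(z_1)$, and let $\tilde L$ be the same quantity for $\tilde H$ and $z_2$.

As a function of $H$, $L$ is a continuous logarithm of $\det(H-z_1)$, so $D_{ij}L=\Tr J_{ij}G$. By (\ref{DG}),
\begin{align*}
D_{ij}L&=2G(i,j),\\
D_{ij}^2L&=-2G(i,i)G(j,j)-2G(i,j)^2,\\
D_{ij}^3L&=4G(i,j)\big[3G(i,i)G(j,j)+G(i,j)^2\big],
\end{align*}
and $D_{ij}^rL=O(1)$ for each fixed $r\ge1$. Put
$$
\Sigma_{kl}=\sum_e\frac{\partial^kL}{\partial x_e^k}\,\frac{\partial^l\tilde L}{\partial y_e^l}.
$$
By (\ref{HS}), a term with at least two factors from $G(i,j)$, $\tilde G(i,j)$ has sum $O(n)$ over $i,j$. The terms with $i=j$ also have sum $O(n)$. Recalling that $\partial/\partial x_e=c_eD_{ij}$, we get
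\begin{equation}\label{sums}
\Sigma_{11}=2nM,\qquad \Sigma_{22}=2n^2B^2+O(n),\qquad \Sigma_{13}+\Sigma_{31}=O(n).
\end{equation}

Apply Lemma \ref{resample} to $L(z_1)$ and $L(z_2)$. The functions $f_e,\tilde f_e$ are independent of $(x_e,y_e)$, so Lemma \ref{one} applies to each $\Cov_e$, conditionally on the other pairs. Its remainders add up to $O(n/p^2)$. The terms $O(n)$ of (\ref{sums}) have coefficients $O(m)$, so they contribute $O(1/p)$, and $1/p\le n/p^2$. Thus
$$
\Cov\{L(z_1),L(z_2)\}=\int_0^1\Big[2v^2\,\E_tM+2n^2\Big(\frac{m-s^2}4-ts^2\Big)\E_tB^2\Big]dt+O\Big(\frac n{p^2}\Big).
$$
The coefficient of $\E_tB^2$ is $O(n/p)$. Lemma \ref{means} and (\ref{small}) therefore give
\begin{align}
\Cov\{L(z_1),L(z_2)\}&=\int_0^1\frac{2v^2w_1w_2\,dt}{1-tv^2w_1w_2}+\frac{n^2(m-3s^2)}2\,w_1^2w_2^2+O\Big(\frac n{p^2}\Big)\nonumber\\
&=-2\log(1-v^2w_1w_2)+\frac12\Big(\frac{nV_4}p-3v^4\Big)w_1^2w_2^2+O\Big(\frac n{p^2}\Big).\label{covL}
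\end{align}

It remains to apply $\partial^2/\partial z_1\partial z_2$. The variable $L(z)$ is square integrable and $|L'(z)|\le n/|\I z|$. Hence the left-hand side of (\ref{covL}) is holomorphic for non-real $z_1,z_2$, and its mixed derivative is $n^2C_{n,p}(z_1,z_2)$. The remainder is then holomorphic too. Using (\ref{covL}) with $\eta/2$ in place of $\eta$, and Cauchy's inequality on circles of radius $\eta/2$, we see that the mixed derivative of the remainder is $O(n/p^2)$. So
$$
n^2C_{n,p}(z_1,z_2)=\frac{2v^2w_1'w_2'}{(1-v^2w_1w_2)^2}+2\Big(\frac{nV_4}p-3v^4\Big)w_1w_1'w_2w_2'+O\Big(\frac n{p^2}\Big),
$$
where $w_l'=w'(z_l)$. The relation $z=-1/w-v^2w$ gives
$$
w'=\frac{w^2}{1-v^2w^2},\qquad \frac{w_1-w_2}{z_1-z_2}=\frac{w_1w_2}{1-v^2w_1w_2}.
$$
Hence $w_1'w_2'(1-v^2w_1w_2)^{-2}=S$ and $w_1w_1'w_2w_2'=T$. This proves (\ref{result}). \qed

\section{Proofs of the auxiliary statements}

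In this section $(x,y)$ stands for a single pair $(x_e,y_e)$. By (\ref{x2}) and (\ref{x4}), all its moments of total degree one or three vanish, while $\E x^2=\E y^2=s$ and $\E xy=ts$. Let $\psi(x,y)$ be smooth. Taylor's formula gives
\begin{align}
\E\psi(x,y)&=\psi(0,0)+O(s),\label{T2}\\
\E\psi(x,y)&=\psi(0,0)+\frac s2\big(\psi_{xx}+2t\psi_{xy}+\psi_{yy}\big)(0,0)+O(m).\label{T4}
\end{align}
Here (\ref{T2}) holds if the second derivatives of $\psi$ are $O(1)$, and (\ref{T4}) holds if the fourth derivatives are.

\subsection{Proof of Lemma \ref{one}}

Subtracting constants, we may assume $f(0)=\tilde f(0)=0$. Put $b_{kl}=f^{(k)}(0)\tilde f^{(l)}(0)$. For all real $u$,
$$
f(u)\tilde f(u)=\sum_{\substack{k,l\ge1\\ k+l\le5}}\frac{b_{kl}}{k!\,l!}\,u^{k+l}+O(u^6).
$$
For $|u|\le1$ this follows by multiplying the two Taylor expansions of degree four. For $|u|>1$ both the product and the sum are $O(|u|^5)$.

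Next, $\E f(x)$ is $O(s)$ by (\ref{T2}) and equals $sf''(0)/2+O(m)$ by (\ref{T4}). The same holds for $\tilde f$, so $\E f(x)\,\E\tilde f(x)=s^2b_{22}/4+O(sm)$. In view of (\ref{x4}),
\begin{equation}\label{atzero}
\Cov\{f(x),\tilde f(x)\}=sb_{11}+\frac{m-s^2}4\,b_{22}+\frac m6\,(b_{13}+b_{31})+O\Big(\frac1{np^2}\Big).
\end{equation}
Now apply (\ref{T4}) and (\ref{T2}) to $\psi=f^{(k)}(x)\tilde f^{(l)}(y)$. They give
$$
b_{11}=\langle1,1\rangle-ts\,b_{22}-\frac s2(b_{13}+b_{31})+O(m),\qquad
b_{kl}=\langle k,l\rangle+O(s)\quad(k+l=4).
$$
Substitute the first relation into (\ref{atzero}), and then the second. The errors are $O(sm)=O(n^{-1}p^{-2})$, and the lemma follows. \qed

\subsection{Proof of Lemma \ref{means}}

Let $\phi(x,y)$ have derivatives $O(1)$ up to order three. Multiply its Taylor expansion of degree two by $x$ and average. Using (\ref{T2}) and $s^2\le m$ in the second step, we obtain
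$$
\E\,x\phi=s(\phi_x+t\phi_y)(0,0)+O(m)=s\,\E(\phi_x+t\phi_y)+O(m).
$$
Let $\tilde D_{ij}$ be the analogue of $D_{ij}$ for $\tilde H$. Conditioning on the other pairs and dividing by $c_e$, we get, for functions $\phi(H,\tilde H)$ with the same bounds,
\begin{equation}\label{ibp}
\E\,H(i,j)\phi=\frac{v^2}n\,\E\,(D_{ij}+t\tilde D_{ij})\phi+O\Big(\frac1{np}\Big).
\end{equation}

Let $A$ be one of the matrices $I$, $\diag\tilde G$, $\tilde G$, where $\diag$ denotes the diagonal part. Then $X=n^{-1}\Tr GA$ equals $g$, $B$, $M$ respectively. Since $HG=I+z_1G$,
$$
\frac1n\Tr A+z_1X=\frac1n\sum_{i,j}H(i,j)\phi_{ij},\qquad\text{where }\phi_{ij}=(GA)(j,i).
$$
By (\ref{DG}),
\begin{align*}
D_{ij}\phi_{ij}&=-G(j,j)(GA)(i,i)-G(j,i)(GA)(j,i),\\
\tilde D_{ij}\phi_{ij}&=\begin{cases}
0,&A=I,\\
-2\tilde G(i,i)G(j,i)\tilde G(j,i),&A=\diag\tilde G,\\
-(G\tilde G)(j,j)\tilde G(i,i)-(G\tilde G)(j,i)\tilde G(j,i),&A=\tilde G.
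\end{cases}
\end{align*}
Each product with two $(j,i)$ entries has sum $O(n)$ by (\ref{HS}). Applying (\ref{ibp}) to $\phi_{ij}$, we therefore obtain
\begin{equation}\label{three}
\begin{aligned}
1+z_1\E g+v^2\,\E\{g^2\}&=O(1/p),\\
\E\tilde g+z_1\E B+v^2\,\E\{gB\}&=O(1/p),\\
\E\tilde g+z_1\E M+v^2\,\E\{gM\}+tv^2\,\E\{\tilde gM\}&=O(1/p).
\end{aligned}
\end{equation}

By (\ref{HS}), $D_{ij}X=-n^{-1}\Tr(J_{ij}GAG)=O(1/n)$. Exchanging the roles of $G$ and $\tilde G$ gives the same bound for $\tilde D_{ij}\tilde g$, $\tilde D_{ij}B$ and $\tilde D_{ij}M$. By (\ref{ES}), the bounded variables $g,\tilde g,B,M$ all have variance $O(1/n)$. So the expectation of a product of any two of them factorizes with error $O(1/n)$.

The first line of (\ref{three}) and (\ref{stab}) now give $\E g=w_1+O(1/p)$. Since $\tilde H$ has the law of $H$, also $\E\tilde g=w_2+O(1/p)$. Insert these values into the other two lines, multiply by $w_1$, and use $w_1(z_1+v^2w_1)=-1$. The result is
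$$
\E B=w_1w_2+O(1/p),\qquad (1-tv^2w_1w_2)\,\E M=w_1w_2+O(1/p).
$$
The lemma follows from $\E B^2=(\E B)^2+O(1/n)$ and (\ref{small}). \qed

\section{Range of dilution and the scaling limit}

The exponent $3/5$ in \cite{AK} comes from remainders that contain the undifferentiated factor $g_{n,p}-\E g_{n,p}$. They are bounded there by $p^{-2}(\Var\,g_{n,p})^{1/2}$, which is $O(p^{-2}(np)^{-1/2})$. No such factor occurs in Lemma \ref{one}, because a covariance in one entry does not change when constants are subtracted. The remainder in (\ref{result}) is of the size of the bound (\ref{x4}) on the sixth moment of one entry. We have not proved a matching lower bound.

The formal passage to the local scale in \cite[Section 6]{AK} uses only the explicit terms of (\ref{result}), so it reads the same for $p/\sqrt n\to\infty$. It remains formal: our constants depend on $\eta$, and Theorem \ref{main} makes no assertion about local eigenvalue statistics.

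\end{document}
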